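# The Heterogeneity Limit of Discrete-Time Autonomous Synchronization over Lossy Links

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hu and Liang showed that discrete-time agents which average their dynamics matrices synchronize under conditions on the graph and the average matrix alone, however large the initial heterogeneity. We determine how far this principle extends when each link fails independently with probability $q$ at each step. It extends to almost sure synchronization for small $q$, but it fails in mean square for every $q>0$. For any common continuous gain law, we bound the mean-square rate in terms of the average and of the partial averages that the network can reach. The bound is exact under two nondegeneracy assumptions. For the gain law of Hu and Liang, these assumptions hold for almost all initial dynamics, provided the two scalar gains avoid finitely many values. At $q=0$ their rate estimate is therefore optimal for such data. On a graph of edge connectivity $\nu$, no protocol that leaves isolated groups of agreeing agents undisturbed tolerates all heterogeneity of size $q^{-\nu/2}$, and their design attains this order as $q\to0$. Finally, deciding exponential mean-square synchronization is coNP-hard, even when all agents start with the same spectrum.

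**Index Terms:** autonomous synchronization, heterogeneous multiagent systems, link failures, mean-square stability, edge connectivity.

## I. Introduction

### 1. Problem Background and Literature Review

Synchronizing unstable multiagent systems (MASs) requires the network to remove disagreement faster than the agents amplify it. For identical single-input agents in discrete time, You and Xie [2] expressed this requirement through the unstable eigenvalues of the agent and the eigenratio of the graph. Heterogeneous agents also need a common model of the synchronized motion [3].

In autonomous synchronization, introduced by Yan, Chen and Middleton [4], this model is not prescribed. The agents average their dynamics matrices $S_i(t)$ while coupling their states, so the matrices tend to $S_\infty=\frac1N\sum_iS_i(0)$. Hu and Liang [1] proved a discrete-time counterpart of the asymptotic decoupling theorem of [5]. They deduced that the condition of [2], applied to $S_\infty$, suffices for arbitrarily different $S_i(0)$. They also estimated the convergence rate and left its optimality open [1, Remark 8].

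The links in [1] are perfect. For identical agents, random link failures have been studied extensively in mean square. The rate of scalar averaging is the spectral radius of a second-moment operator [6], [7], and Xu, Mo and Xie [8] give consensusability conditions for unstable linear agents. Bajović, Xavier, Moura and Sinopoli [9] showed that the probability that averaging has not yet converged decays at a rate determined by a minimum cut.

One might therefore expect the conclusion of [1] to persist under rare failures, with the homogeneous criteria applied to $S_\infty$. The results above do not decide this, because in autonomous synchronization the failures also determine which dynamics the agents have. An outage holds a group of agents at a partial average of the initial matrices. That partial average may be far more unstable than $S_\infty$ and than every $S_i(0)$.

### 2. Contributions of This Paper

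First, we bound the second moment of a linear system whose coefficients are driven by random averaging (Theorem 1). Although the coefficients move through infinitely many values, the growth rate is at most that of the worst configuration held at rest, with the probability of remaining at rest taken into account.

Second, we compute the mean-square synchronization rate $R$ for any common continuous gain law (Theorem 2). Under two nondegeneracy assumptions,
$$R=\max\{R_\infty,\,R_{\rm cut}\},\tag{1}$$
and the inequality "$\le$" needs neither assumption. The term $R_\infty$ depends on the initial matrices only through $S_\infty$, and $R_\infty<1$ implies almost sure synchronization. The term $R_{\rm cut}$ weighs the instability of each reachable partial average against the probability of cutting off the agents that hold it. At $q=0$, formula (1) answers the optimality question of [1] for nondegenerate data.

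Third, we find the order of the tolerable heterogeneity (Theorem 3). Every noninvasive protocol, including nonlinear and adaptive ones, fails for some heterogeneity of size $q^{-\nu/2}$. For small $q$, the design of [1] tolerates heterogeneity of the same order. When its averaging weights are nonnegative, it reaches the limit up to an additive constant.

Fourth, we show that the dependence on partial averages makes the test $R<1$ coNP-hard (Theorem 4). For identical agents, the same test takes polynomial time.

### 3. Paper Organization

Section II sets up the model. Section III proves the second-moment bound, and Section IV derives the synchronization results from it. Section V computes an exact threshold on the network used in [1]. Section VI lists open questions.

## II. Preliminaries and Problem Formulation

### A. Notation

- $\rho(\cdot)$ is the spectral radius, and $\|\cdot\|$ is the Euclidean norm or its induced norm.
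- For a matrix, $|\cdot|$ is the Frobenius norm. For $P\succ0$, $\|S\|_P=\|P^{1/2}SP^{-1/2}\|$.
- $\mathbb E[X;\mathcal A]$ is the expectation of $X$ times the indicator of the event $\mathcal A$.
- $M$ is a constant that may change from line to line. It does not depend on time or on the initial state.

### B. Problem 1: Multi-Agent Systems Synchronization over Lossy Links

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a connected undirected graph with $N\ge2$ nodes and edge weights $a_{ij}>0$. Its Laplacian $L=[l_{ij}]$ has eigenvalues $0=\lambda_1<\lambda_2\le\dots\le\lambda_N$.

A *cluster* is a nonempty proper subset $C\subset\mathcal V$ that induces a connected subgraph, and $\partial C$ is the set of edges leaving it. The edge connectivity $\nu$ is the least number of edges in a cut. Both sides of a minimum cut are clusters.

At each step, each edge fails with probability $q\in[0,1)$, independently across edges and time. Let $F_t$ be the set of working edges at time $t$, and let $F$ denote a generic copy of it. A value of $F$ is *possible* if it has positive probability. For $q=0$ only $\mathcal E$ is possible. The agents obey
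$$\xi_i(t+1)=S_i(t)\xi_i(t)+Bu_i(t),\tag{2a}$$
$$u_i(t)=K(S_i(t))\sum_{j:\{i,j\}\in F_t}a_{ij}\big(\xi_j(t)-\xi_i(t)\big),\tag{2b}$$
$$S_i(t+1)=S_i(t)+c\sum_{j:\{i,j\}\in F_t}a_{ij}\big(S_j(t)-S_i(t)\big).\tag{2c}$$
Here $\xi_i\in\mathbb R^p$, $0\neq B\in\mathbb R^p$, $0<c<2/\lambda_N$, and $K:\mathbb R^{p\times p}\to\mathbb R^{1\times p}$ is continuous. The initial data are deterministic. The main example of a gain law is
$$K(S)=k\,\frac{B^TPS}{B^TPB},\qquad P\succ0,\quad 0<k\le 2/\lambda_N .\tag{3}$$

Put $f(c)=\max(|1-c\lambda_2|,|1-c\lambda_N|)<1$. Hu and Liang assume that $(S_\infty,B)$ is stabilizable, that $\rho(S_\infty)\ge1$, and that the product of the moduli of the unstable eigenvalues of $S_\infty$ is less than $(\lambda_N+\lambda_2)/(\lambda_N-\lambda_2)$. They take $c$ with $\rho(S_\infty)f(c)<1$, and the law (3) with $k=2/(\lambda_2+\lambda_N)$ and $P$ solving a Riccati inequality. We call this choice, under these assumptions, *the design of [1]*. By [1, Theorems 2 and 3] it satisfies
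$$r^*:=\max\Big\{\rho(S_\infty)f(c),\ \max_{j\ge2}\rho\big(S_\infty-\lambda_jBK(S_\infty)\big)\Big\}<1,\tag{4}$$
and for $q=0$ the disagreement is $O(r^t)$ for every $r>r^*$.

Let $L_F$ be the weighted Laplacian of $(\mathcal V,F)$, and let $W_F=I-cL_F$. Since $0\preceq L_F\preceq L$, we have $\|W_F\|\le1$. Stack the states into $\xi\in\mathbb R^{Np}$ and the matrices into a *configuration* $\hat S\in\mathbb R^{Np\times p}$. Writing $W_F\hat S$ for $(W_F\otimes I_p)\hat S$, system (2) becomes
$$\begin{gathered}\hat S(t+1)=W_{F_t}\hat S(t),\qquad \xi(t+1)=A(\hat S(t),F_t)\,\xi(t),\\ A(\hat S,F)=\operatorname{diag}(S_i)-\operatorname{diag}(BK(S_i))\,(L_F\otimes I_p).\end{gathered}\tag{5}$$
Let $\mathcal R$ be the set of configurations reached with positive probability, including $\hat S(0)$. It is countable and bounded, all its members have mean $S_\infty$, and its closure contains $\mathbf 1\otimes S_\infty$.

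Let the columns of $U$ be an orthonormal basis of $\mathbf 1^\perp$, and set
$$\sigma=\tfrac1N\textstyle\sum_i\xi_i,\qquad \zeta=(U^T\otimes I_p)\xi,\qquad \Delta=(U^T\otimes I_p)\hat S,\qquad \tilde W_F=U^TW_FU .$$
Then $\|\zeta\|^2=\frac1N\sum_{i<j}\|\xi_i-\xi_j\|^2$. The quantity $|\Delta(t)|=|\hat S(t)-\mathbf 1\otimes S_\infty|$ is nonincreasing.

**Definition 1.** The *mean-square rate* $R$ of (2) is the infimum of all $\theta>0$ for which some $M$ satisfies
$$\mathbb E\|\zeta(t)\|^2\le M\theta^t\|\xi(0)\|^2\quad\text{for all } t \text{ and } \xi(0).$$
The system achieves *exponential mean-square synchronization* if $R<1$.

If $R>1$, the mean-square disagreement is unbounded for some initial state. The first problem is to compute $R$.

### C. Problem 2: Growth of LTV Systems Driven by Averaging

System (5) is a random linear time-varying (LTV) system of the form
$$X_{t+1}=A(\hat S(t),F_t)X_t,\qquad \hat S(t+1)=W_{F_t}\hat S(t),\tag{6}$$
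where now $A(\cdot,F)$ may be any continuous function with values in the real square matrices of a fixed size.

For a family $(A_F)$ of real square matrices, its *mean-square radius* is
$$\mu(A_F)=\rho\big(\mathbb E[A_F\otimes A_F]\big)=\lim_{t\to\infty}\big(\mathbb E\|A_{F_{t-1}}\cdots A_{F_0}\|^2\big)^{1/t}.\tag{7}$$
It is also the spectral radius of the operator $\mathcal T(Y)=\mathbb E[A_F^TYA_F]$; see [10]. We use three standard facts.

- For a block triangular family, $\mu$ is the largest of the values for the diagonal blocks.
- For a constant matrix $\Gamma$, $\mu(\Gamma\otimes A_F)=\rho(\Gamma)^2\mu(A_F)$.
- $\mathcal T$ has a nonzero positive semidefinite eigenmatrix with eigenvalue $\mu(A_F)$, by the Perron–Frobenius theorem for cones [11].

**Definition 2.** The *frozen rate* of (6) at a configuration $\hat S$ is
$$g(\hat S)=\mu\big(1_{\{W_F\hat S=\hat S\}}\,A(\hat S,F)\big).\tag{8}$$

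Thus $g$ counts only those link histories that leave $\hat S$ at rest. The second problem is to bound the growth of (6) by its frozen rates.

## III. A Second-Moment Bound for LTV Systems Driven by Averaging

Switching among stable systems can in general cause instability. The following theorem shows that the movement of $\hat S(t)$ adds no exponential growth to the frozen rates.

**Theorem 1.** *Let $\Omega$ be a compact set of configurations, and let $\tau$ be the first time at which $\hat S(t)\notin\Omega$. For every positive $\theta>\sup_\Omega g$ there is $M$ such that the solutions of (6) satisfy*
$$\mathbb E\big[\|X_t\|^2;\ \tau\ge t\big]\le M\theta^t\|X_0\|^2\qquad\text{for all }t\text{ and }X_0 .$$

Three lemmas come first. Lemmas 1 and 3 give Theorem 1, and Lemma 2 serves the lower bounds of Section IV. The first two concern the system
$$X_{t+1}=(A_{F_t}+P_t)X_t,\tag{9}$$
where $X_0$ is deterministic and the perturbation $P_t$ is a function of $F_0,\dots,F_t$.

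**Lemma 1.** *Suppose that $\theta>0$ is not an eigenvalue of $\mathcal T$. There are $\delta,M>0$, independent of the perturbation, with the following property. If $\|P_t\|\le\delta$ for all $t$, then a solution of (9) satisfies*
$$\mathbb E\|X_t\|^2\le M\theta^t\|X_0\|^2\quad\text{for all }t\tag{10}$$
*whenever* (a) *$\theta>\mu(A_F)$, or* (b) *$\theta^{-t}\mathbb E\|X_t\|^2\to0$.*

*Proof.* Let $Y$ be the symmetric solution of $\theta Y-\mathcal T(Y)=I$. It need not be definite. Choose $\delta$ so that
$$\|(A_F+P)^TY(A_F+P)-A_F^TYA_F\|\le\tfrac12\quad\text{for all }F\text{ and }\|P\|\le\delta .$$
Put $v_t=\theta^{-t}\mathbb E[X_t^TYX_t]$. Since $F_t$ is independent of $X_t$,
$$v_{t+1}\le v_t-\tfrac12\theta^{-t-1}\mathbb E\|X_t\|^2,\qquad\text{so}\qquad \sum_{j<t}\theta^{-j}\mathbb E\|X_j\|^2\le2\theta(v_0-v_t).$$
In case (a), $Y=\sum_{j\ge0}\theta^{-j-1}\mathcal T^j(I)\succeq0$, so $v_t\ge0$. In case (b), $v_t\to0$. In both cases (10) holds with $M=2\theta\|Y\|$. ∎

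**Lemma 2.** *Suppose that for every $\delta>0$ there is a perturbation with $\|P_t\|\le\delta$ for which all solutions of (9) satisfy $\limsup_t(\mathbb E\|X_t\|^2)^{1/t}\le r$. Then $\mu(A_F)\le r$.*

*Proof.* Take any $\theta>r$ that is not an eigenvalue of $\mathcal T$. Lemma 1(b) gives (10) with the same $M$ for all small $\delta$. Let $\delta\to0$ with $t$ and $X_0$ fixed. Then (10) holds for the unperturbed system, so $\mu(A_F)\le\theta$. ∎

Finite length of trajectories is a known property of paracontracting matrix families [12]. We include a proof of the case that we need.

**Lemma 3.** *There is $M$, depending only on $\mathcal G$ and $c$, such that every trajectory $x(t+1)=W_{F_t}x(t)$ in $\mathbb R^N$ satisfies $\sum_t\|x(t+1)-x(t)\|\le M\|x(0)\|$.*

*Proof.* From $0\preceq L_F\preceq\lambda_NI$ we obtain
$$\|x\|^2-\|W_Fx\|^2\ge c(2-c\lambda_N)\,x^TL_Fx,\qquad \|x-W_Fx\|^2\le c^2\lambda_N\,x^TL_Fx .\tag{11}$$
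We prove the following claim by induction on the size of $E\subseteq\mathcal E$. A finite trajectory that uses only edges of $E$ has length at most $M\sqrt d$, where $d$ is the total decrease of $\|x\|^2$ along it. The case $E=\emptyset$ is trivial.

The component of $x$ in $\ker L_E$ is constant and affects neither the length nor $d$. We may therefore assume $x(t)\perp\ker L_E$. Divide time into rounds, ending a round as soon as every edge of $E$ has been used in it. The last round may be incomplete.

Consider a round that starts at $y$ and decreases $\|x\|^2$ by $d'$. Its steps before the last one together use a proper subset of $E$. By the induction hypothesis and (11), its length is at most $M\sqrt{d'}$.

Suppose that the round is complete. Each edge $\{i,j\}\in E$ is then used at some step, and at that step $|x_i-x_j|\le M\sqrt{d'}$ by (11). The bound on the length gives $|y_i-y_j|\le M\sqrt{d'}$. Hence $y^TL_Ey\le Md'$. Since $y\perp\ker L_E$, it follows that $\|y\|^2\le Md'$.

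Every complete round therefore contracts the norm by a fixed factor, and the total length is at most $M\|x(0)\|$. If there is a complete round, the first one gives $\|x(0)\|^2\le Md$, which proves the claim. If there is none, the induction hypothesis applies directly. The lemma follows from the case $E=\mathcal E$. ∎

*Proof of Theorem 1.* Fix a positive $\theta'$ with $\sup_\Omega g<\theta'<\theta$. For $Q\in\Omega$, let $\delta_Q$ be given by Lemma 1(a) for $\theta'$ and the family $1_{\{W_FQ=Q\}}A(Q,F)$. Choose $r_Q>0$ so small that the open ball $\mathcal B_Q$ with center $Q$ and radius $2r_Q$ has two properties:

1. $\|A(\hat S,F)-A(Q,F)\|\le\delta_Q$ for all $\hat S\in\mathcal B_Q$ and all $F$.
2. If $W_FQ\ne Q$, then $W_F\mathcal B_Q$ is disjoint from $\mathcal B_Q$.

Cover $\Omega$ by finitely many of the concentric balls of radius $r_Q$, and let $r$ be the least of these radii.

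Define epochs as follows, starting with $t_0=0$. If $\hat S(t_j)\in\Omega$, select the first ball of the cover that contains it, with center $Q$. Let $t_{j+1}$ be the first later time at which $\hat S(t)\notin\mathcal B_Q$. Each completed epoch moves $\hat S$ by at least $r$. Lemma 3, applied to each matrix entry, bounds the number of completed epochs by a deterministic number $J$.

Suppose that $t_j=s$ and $t_{j+1}\ge s+m$, where $m\geq 1$. By property 2, the edge sets $F_s,\dots,F_{s+m-2}$ all fix $Q$. Up to time $s+m-1$, the state then agrees with the solution of (9) for the family above and the perturbation
$$P_t=1_{\{W_{F_t}Q=Q,\ \hat S(t)\in\mathcal B_Q\}}\big(A(\hat S(t),F_t)-A(Q,F_t)\big).$$
The remaining step multiplies the norm by a bounded factor. By property 1 and Lemma 1(a), there is $M_1\ge1$ such that, on $\{t_j=s,\ \hat S(s)\in\Omega\}$,
$$\mathbb E\big[\|X_{s+m}\|^2;\ t_{j+1}\ge s+m\ \big|\ F_0,\dots,F_{s-1}\big]\le M_1\theta'^{\,m}\|X_s\|^2 .\tag{12}$$

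Split the event $\{\tau\ge t\}$ according to the list of epoch starting times before $t$. There are at most $(t+1)^J$ lists. For each list, apply (12) to the epochs in reverse order. This gives
$$\mathbb E\big[\|X_t\|^2;\ \tau\ge t\big]\le(t+1)^JM_1^{J+1}\theta'^{\,t}\|X_0\|^2\le M\theta^t\|X_0\|^2 .\qquad∎$$

**Remark 1.** With $A\equiv1$ and $\Omega$ bounded away from consensus, Theorem 1 gives the minimum-cut upper bound of [9] for independent link failures. That paper also divides time by stopping times. Here the epochs follow the position of $\hat S(t)$, because the position determines the growth of $X_t$.

## IV. Application to System Synchronization

We return to system (5) and define the two terms of (1). The first describes the network near $\mathbf 1\otimes S_\infty$:
$$\begin{gathered}A^s_F=I_{N-1}\otimes S_\infty-(U^TL_FU)\otimes BK(S_\infty),\\ \psi=\mu(A^s_F),\qquad \phi=\mu(\tilde W_F),\qquad R_\infty=\max\{\psi,\ \rho(S_\infty)^2\phi\}.\end{gathered}\tag{13}$$
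Here $\psi$ is the rate for identical agents, and $\phi$ is the rate of averaging.

For a cluster $C$, let $\bar S_C=\frac1{|C|}\sum_{i\in C}S_i$. Let $L_F^C$ be the Laplacian on $C$ formed by the edges of $F$ inside $C$. The second term is
$$\gamma_C(S)=\mu\big(I_{|C|}\otimes S-L_F^C\otimes BK(S)\big),\qquad R_{\rm cut}=\max_{C}\ q^{|\partial C|}\sup_{\hat S\in\mathcal R}\gamma_C(\bar S_C).\tag{14}$$
Thus $\gamma_C(S)$ is the mean-square growth rate of an isolated cluster whose agents all have dynamics $S$. It is continuous in $S$. Synchronized motions show that $\gamma_C(S)\ge\rho(S)^2$, and equality holds if $|C|=1$.

Fix a nonzero $Z\succeq0$ with $\mathbb E[\tilde W_FZ\tilde W_F]=\phi Z$. The following assumptions are used only for lower bounds.

**Assumption 1.** $A(\hat S,F)$ is invertible for every $\hat S\in\mathcal R$ and every possible $F$.

**Assumption 2.** $(Z\otimes I_p)\Delta(0)v\ne0$ for every eigenvector $v$ of $S_\infty$ whose eigenvalue has modulus $\rho(S_\infty)$.

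**Lemma 4.** *Let $K$ be given by (3). Suppose that neither $1/c$ nor $1/k$ is an eigenvalue of $L_F$ for any possible $F$. Then, for every $S_\infty$, Assumptions 1 and 2 hold for Lebesgue-almost every $\hat S(0)$ with mean $S_\infty$.*

*Proof.* Let $\Pi=BB^TP/(B^TPB)$, which is a projection. Choose $d\in\mathbb R^N$ with zero sum and no zero entry. The matrix
$$A(d\otimes I_p,F)=(\operatorname{diag}(d)\otimes I_p)(I-kL_F\otimes\Pi)$$
is invertible. Since $A$ is linear in $\hat S$, the matrix $A(\mathbf 1\otimes S_\infty+h\,d\otimes I_p,F)$ is invertible for large $h$. Hence $\det A(\cdot,F)$ is a nonzero polynomial on the affine space of configurations with mean $S_\infty$. Each possible product $W_{F_{t-1}}\cdots W_{F_0}$ is an affine bijection of this space. So Assumption 1 fails only on a countable union of null sets.

Let $z^T$ be a nonzero row of $Z$. The $p\times p$ matrix $(z^T\otimes I_p)\Delta(0)$ is invertible for almost every $\Delta(0)$, and this implies Assumption 2. ∎

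The mean state $\sigma$ grows while $\Delta$ decays, and the disagreement is driven by their product. The next lemma makes this product part of the state. Put
$$\eta_j=\Delta S_\infty^j\sigma\quad(j\ge0),\qquad X=(\eta_0,\dots,\eta_{p-1},\zeta).$$

**Lemma 5.** *Along every solution of (5),*
$$X_{t+1}=\big(\Lambda_{F_t}+\tilde P(\hat S(t),F_t)\big)X_t,\tag{15}$$
*where $\mu(\Lambda_F)=R_\infty$, and $\tilde P(\cdot,F)$ is continuous and vanishes at $\mathbf 1\otimes S_\infty$. Moreover,*
$$\|X_{t+p}\|\le M\sum_{l=0}^{p}\|\zeta(t+l)\|.\tag{16}$$

*Proof.* Since $A(\hat S,F)(\mathbf 1\otimes\sigma)=\hat S\sigma$, system (5) reads
$$\sigma(t+1)=S_\infty\sigma(t)+P_{2,t}\zeta(t),\qquad \zeta(t+1)=\eta_0(t)+(A^s_{F_t}+P_{4,t})\zeta(t).\tag{17}$$
Here $P_{2,t}$ and $P_{4,t}$ are functions of $(\hat S(t),F_t)$ that are continuous in $\hat S(t)$ and vanish at $\mathbf 1\otimes S_\infty$. With $V_F=\tilde W_F\otimes I_p$ we have $\Delta(t+1)=V_{F_t}\Delta(t)$, so
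$$\eta_j(t+1)=V_{F_t}\eta_{j+1}(t)+V_{F_t}\Delta(t)S_\infty^jP_{2,t}\zeta(t).\tag{18}$$
By the Cayley–Hamilton theorem, every $\eta_j$ is a fixed linear combination of $\eta_0,\dots,\eta_{p-1}$. This gives (15) with $\Lambda_F$ block triangular. Its diagonal blocks are $\Gamma\otimes V_F$ and $A^s_F$, where $\Gamma$ is the companion matrix of the characteristic polynomial of $S_\infty$. Hence $\mu(\Lambda_F)=R_\infty$.

Write $O(\zeta)$ for any term bounded by the right side of (16). Iterating (18) gives
$$\eta_j(t+l)=V_{F_{t+l-1}}\cdots V_{F_t}\,\eta_{j+l}(t)+O(\zeta),\qquad j<p,\ \ l\le p .$$
For $l<p$, (17) shows that $\eta_0(t+l)=O(\zeta)$. Taking $j=0$ above and multiplying by the remaining factors, we get
$$V_{F_{t+p-1}}\cdots V_{F_t}\,\eta_l(t)=O(\zeta)\qquad\text{for }l<p .$$
By Cayley–Hamilton the same holds for $l<2p$. Therefore $\eta_j(t+p)=O(\zeta)$ for all $j<p$. ∎

These lemmas lead to the exact rate.

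**Theorem 2.** *Consider (2) with $q\in[0,1)$, $0<c<2/\lambda_N$ and $K$ continuous.*

*(a) For all initial data, $\limsup_t\|\zeta(t)\|^{2/t}\le R_\infty$ almost surely.*

*(b) For all initial dynamics, $R\le\max\{R_\infty,R_{\rm cut}\}$.*

*(c) Under Assumption 1, $R\ge\max\{\psi,R_{\rm cut}\}$.*

*(d) Under Assumptions 1 and 2, $R=\max\{R_\infty,R_{\rm cut}\}$. In this case, exponential mean-square synchronization holds if and only if $R_\infty<1$ and $R_{\rm cut}<1$.*

*Proof.* For $\epsilon>0$, let $\Omega_\epsilon$ be the compact set of configurations in the closure of $\mathcal R$ with $|\Delta|\ge\epsilon$.

*Step 1: proof of (a).* Let $\theta>R_\infty$. Since $|\Delta(t)|$ is nonincreasing, Lemmas 1(a) and 5 give $\epsilon>0$ such that
$$\mathbb E\big[\|X_t\|^2\mid F_0,\dots,F_{s-1}\big]\le M\theta^{t-s}\|\xi(s)\|^2\quad\text{for } t\geq s,\ \text{ on }\{|\Delta(s)|<\epsilon\}.\tag{19}$$
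Let $\tau$ be the first time with $|\Delta(t)|<\epsilon$. It is finite almost surely, because $F_t=\mathcal E$ infinitely often and each such step multiplies $|\Delta|$ by at most $f(c)$. Let $\theta_1>\theta$. Given the history before $\tau$, the sum $\sum_t\theta_1^{-t}\|\zeta(t)\|^2$ has finite expectation by (19). It is therefore finite almost surely. Letting $\theta$ and $\theta_1$ decrease to $R_\infty$ proves (a).

*Step 2: proof of (b).* Let $\theta>\max\{R_\infty,R_{\rm cut}\}$, and take $\epsilon$ and $\tau$ from Step 1. Given $\hat S\in\Omega_\epsilon$, let $m$ be the number of edges $\{i,j\}$ with $S_i\ne S_j$. Deleting these edges splits $\mathcal G$ into at least two clusters $C$. On each of them $S_i=\bar S_C$, and $m\ge|\partial C|\geq\nu$.

The equality $W_F\hat S=\hat S$ holds exactly when all $m$ edges fail. In that case $A(\hat S,F)$ is block diagonal, and its blocks depend only on the other edges. By independence and the continuity of $\gamma_C$,
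$$g(\hat S)=q^m\max_C\gamma_C(\bar S_C)\le R_{\rm cut},$$
where the maximum runs over the clusters of the splitting. Theorem 1 now gives $\mathbb E[\|\xi(s)\|^2;\tau\ge s]\le M\theta^s\|\xi(0)\|^2$. Together with (19), this yields
$$\mathbb E\|\zeta(t)\|^2\le\mathbb E\big[\|\xi(t)\|^2;\tau>t\big]+\sum_{s=0}^t\mathbb E\big[\|X_t\|^2;\tau=s\big]\le M(t+2)\theta^t\|\xi(0)\|^2 .$$
Hence $R\le\theta$.

*Step 3: restarting.* From now on, Assumption 1 holds. Every $\hat S'\in\mathcal R$ is reached by a history of positive probability whose state transition matrix is invertible. Any prescribed state can thus be produced at the end of that history. Consequently, the system started from $\hat S'$ has mean-square rate at most $R$.

*Step 4: $R\ge R_{\rm cut}$.* We may assume $q>0$. Fix a cluster $C$ and $\hat S\in\mathcal R$. Let exactly the edges inside $C$ work for many steps. This preserves $\bar S_C$ and produces $\hat S'\in\mathcal R$ with $\sum_{i\in C}|S_i'-\bar S_C|^2$ as small as we wish.

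Restart from $\hat S'$ with zero states outside $C$ and arbitrary states in $C$. Let $\xi^C(t)$ be the solution of (2) on the subgraph induced by $C$, with the same initial data on $C$. The event that all of $\partial C$ fails at times $0,\dots,t-1$ has probability $q^{|\partial C|t}$ and is independent of $\xi^C(t)$. On this event the agents in $C$ follow $\xi^C$, and the others stay at zero. Therefore
$$\mathbb E\|\zeta(t)\|^2\ge N^{-1}q^{|\partial C|t}\,\mathbb E\|\xi^C(t)\|^2 .$$
By Step 3, $\limsup_t(\mathbb E\|\xi^C(t)\|^2)^{1/t}\le Rq^{-|\partial C|}$.

In the isolated cluster, $\sum_{i\in C}|S_i(t)-\bar S_C|^2$ is nonincreasing. So $\xi^C$ solves an arbitrarily small perturbation of the system defining $\gamma_C(\bar S_C)$. Lemma 2 gives $q^{|\partial C|}\gamma_C(\bar S_C)\le R$.

*Step 5: $R\ge\psi$.* Take any $\theta>R$ that is not an eigenvalue of the operator $\mathcal T$ of the family $\Lambda_F$. Restart from $\hat S'\in\mathcal R$, and let $\Delta'$ be the corresponding value of $\Delta$. By Step 3 and (16), $\theta^{-t}\mathbb E\|X_t\|^2\to0$. Lemma 1(b) then gives $\epsilon_0>0$ and $M$, both independent of $\hat S'$, such that
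$$\mathbb E\|X_t\|^2\le M\theta^t\|X_0\|^2\qquad\text{whenever }|\Delta'|<\epsilon_0 .\tag{20}$$
Take $\sigma(0)=0$, so that $\|X_0\|=\|\zeta(0)\|$. Let $\hat S'\to\mathbf 1\otimes S_\infty$ within $\mathcal R$, with $t$ fixed. Then (20) gives
$$\mathbb E\|A^s_{F_{t-1}}\cdots A^s_{F_0}\zeta(0)\|^2\le M\theta^t\|\zeta(0)\|^2 .$$
Thus $\psi\le\theta$. With Step 4, this proves (c).

*Step 6: $R\ge\rho(S_\infty)^2\phi$.* Write $\rho=\rho(S_\infty)$, and suppose that $R<\rho^2\phi$. Choose $\theta$ in Step 5 with $R<\theta<\rho^2\phi$.

Let $s$ be an eigenvalue of $S_\infty$ with $|s|=\rho$. Divide the minimal polynomial of $S_\infty$ by $z-s$, and let $\Theta$ be the quotient evaluated at $S_\infty$. Then $\Theta\ne0$ and $\Theta S_\infty=S_\infty\Theta=s\Theta$. Choose a real vector $u$ with $v=\Theta u\neq0$. The vector $v$ is an eigenvector for $s$.

Restart from $\hat S'\in\mathcal R$ with $|\Delta'|<\epsilon_0$, taking $\sigma(0)=u$ and $\zeta(0)=0$. Then $\|X_0\|\le M|\Delta'|$. Put
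$$a_t=\big(\mathbb E\|(Z^{1/2}\otimes I_p)\Delta(t)\Theta\sigma(t)\|^2\big)^{1/2}.$$
By (17),
$$\Delta(t+1)\Theta\sigma(t+1)=sV_{F_t}\Delta(t)\Theta\sigma(t)+\Delta(t+1)\Theta P_{2,t}\zeta(t).$$
The identity $\mathbb E[\tilde W_FZ\tilde W_F]=\phi Z$, the triangle inequality and (20) give
$$a_{t+1}\ge\rho\sqrt\phi\,a_t-M|\Delta'|^2\theta^{t/2},$$
with $M$ independent of $\hat S'$. The vector $\Delta\Theta\sigma$ is a fixed linear combination of $\eta_0,\dots,\eta_{p-1}$, so $a_t=O(\theta^{t/2})$. Divide the inequality by $(\rho\sqrt\phi)^{t+1}$ and sum over $t$. The result is $a_0\le M|\Delta'|^2$, that is,
$$\|(Z^{1/2}\otimes I_p)\Delta'v\|^2\le M|\Delta'|^4 .\tag{21}$$
After enlarging $M$, this also holds when $|\Delta'|\ge\epsilon_0$, and hence on all of $\mathcal R$. Apply (21) along the original process and take expectations:
$$\phi^t\,\|(Z^{1/2}\otimes I_p)\Delta(0)v\|^2\le M\,\mathbb E|\Delta(t)|^4 .\tag{22}$$

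We claim that the right side is $o(\phi^t)$. The closure of $\mathcal R$ contains $\mathbf 1\otimes S_\infty$, so Step 4 gives $q^\nu\rho^2\le R_{\rm cut}\le R<\rho^2\phi$. Hence $q^\nu<\phi$. For $A\equiv1$, the frozen rate on $\Omega_\epsilon$ is at most $q^\nu$. Theorem 1 therefore shows that $\mathbb P(|\Delta(t)|\ge\epsilon)=o(\phi^t)$ for each $\epsilon>0$. Also, $\mathbb E[\tilde W_F\otimes\tilde W_F]$ is symmetric, so $\mathbb E|\Delta(t)|^2\le M\phi^t$. It follows that
$$\mathbb E|\Delta(t)|^4\le\epsilon^2\,\mathbb E|\Delta(t)|^2+|\Delta(0)|^4\,\mathbb P(|\Delta(t)|\ge\epsilon)\le(M\epsilon^2+o(1))\phi^t ,$$
with $M$ independent of $\epsilon$. This proves the claim.

Now (22) forces $(Z\otimes I_p)\Delta(0)v=0$, which contradicts Assumption 2. Together with (b) and (c), this proves (d). ∎

**Remark 2.** For $q=0$ we have $R_{\rm cut}=0$ and $R_\infty=(r^*)^2$. Suppose that $1/c$ and $1/k$ are not eigenvalues of $L$. By Lemma 4 and Theorem 2, for almost all initial dynamics with the given mean, the estimate of [1, Theorem 3] fails for every $r<r^*$. For these data, this answers the question in [1, Remark 8].

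**Remark 3.** The number $R_\infty$ is continuous in $q$ and does not depend on $\Delta(0)$. By (4), the design of [1] has a threshold $q_0>0$, independent of the heterogeneity, such that $R_\infty<1$ for $q<q_0$. For these $q$ it synchronizes almost surely for all initial dynamics with mean $S_\infty$.

We next show that Remark 3 has no mean-square counterpart, even if (2b) and (2c) are redesigned. A *protocol* is any causal rule that produces $u_i(t)$ and $S_i(t+1)$. It may be nonlinear, use memory and depend on global data.

**Definition 3.** A protocol is *noninvasive* if the following holds for every group of agents that start with a common matrix and a common state. Until a link leaving the group works for the first time, its agents keep their matrix and apply zero input.

Every rule of the form (2b)–(2c) is noninvasive, even with time-varying, agent-dependent or adaptive gains. We measure heterogeneity by $H=\max_i\|S_i(0)-S_\infty\|_P$.

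**Theorem 3.** *Fix $\mathcal G$, $S_\infty$, $B$, $P\succ0$ and $q\in(0,1)$.*

*(a) For every $h>0$ there are initial dynamics with mean $S_\infty$ and $H=h$, an initial state, and $m_0>0$ such that every noninvasive protocol gives*
$$\mathbb E\|\zeta(t)\|^2\ge m_0\,(q^\nu h^2)^t\qquad\text{for all }t .$$
*In particular, the mean-square disagreement does not tend to zero if $h\ge q^{-\nu/2}$.*

*(b) Let $K$ be given by (3), and suppose that $R_\infty<1$. Put $b=1$ if $c\max_il_{ii}\le1$, and $b=\sqrt N$ otherwise. Then (2) achieves exponential mean-square synchronization whenever*
$$H<\frac{q^{-\nu/2}-\|S_\infty\|_P}{b}.$$

*Proof.* (a) Let $C$ be a side of a minimum cut with $|C|\le N/2$. Since $|s+h|+|s-h|\ge2h$ for every complex $s$, we can choose a sign so that $S'=S_\infty\pm hI$ has $\rho(S')\ge h$. Set
$$S_i(0)=S'\ \ (i\in C),\qquad S_i(0)=S_\infty\mp\frac{|C|}{N-|C|}\,hI\ \ (i\notin C).$$
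The mean is $S_\infty$, and $H=h$.

Let $w^T$ be a unit left eigenvector of $S'$ for an eigenvalue of largest modulus, and choose a real $x$ with $w^Tx\ne0$. Start the agents in $C$ at $x$ and the others at $0$. With probability $q^{\nu t}$, all of $\partial C$ fails at times $0,\dots,t-1$. On this event $\xi_i(t)=S'^{\,t}x$ in $C$ and $\xi_i(t)=0$ outside $C$. The bound follows with $m_0=|w^Tx|^2/N$.

(b) With $\Pi$ as in Lemma 4,
$$I\otimes S-L_F^C\otimes BK(S)=(I-kL_F^C\otimes\Pi)(I\otimes S).$$
The matrix $P^{1/2}\Pi P^{-1/2}$ is an orthogonal projection, and $0\preceq kL_F^C\preceq2I$. After conjugation by $I\otimes P^{1/2}$, the first factor therefore has norm at most one. Hence
$$\gamma_C(S)\le\|S\|_P^2 .\tag{23}$$
Every reachable cluster average has the form $\sum_i\pi_iS_i(0)$, where $\pi^T=|C|^{-1}\mathbf 1_C^TW_{F_{t-1}}\cdots W_{F_0}$. We have $\sum_i\pi_i=1$ and $\|\pi\|\le1$. If $c\max_il_{ii}\le1$, all $W_F$ are entrywise nonnegative, and so is $\pi$. In either case $\sum_i|\pi_i|\le b$. Thus
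$$R_{\rm cut}\le q^\nu\big(\|S_\infty\|_P+bH\big)^2<1,$$
and Theorem 2(b) applies. ∎

**Remark 4.** Part (a) uses one long outage. Part (b) shows that, for the design of [1] and small $q$, no more elaborate pattern of failures lowers the order $q^{-\nu/2}$. When $b=1$, no noninvasive redesign can raise the tolerated heterogeneity by more than $\|S_\infty\|_P$. Protocols that let an isolated agent overwrite its own dynamics are outside this bound.

For identical agents, $R=\psi$. The matrix $\mathbb E[A^s_F\otimes A^s_F]$ involves only the first two moments of the link indicators, so $R<1$ can be tested in polynomial time for rational data. The last theorem shows that, unless P = NP, the supremum in (14) cannot be replaced by a comparably simple test. The use of cliques to encode the instability of convex combinations of matrices follows Gurvits and Olshevsky [13].

**Theorem 4.** *Fix a rational $q\in(0,\frac12]$. Deciding whether $R<1$ for system (2) with rational data, with $N$ and $p$ part of the input, is coNP-hard. This remains true under all of the following restrictions:*

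- *the graph is complete with unit weights, and the design of [1] is used;*
- *$S_\infty=\operatorname{diag}(\frac12,\dots,\frac12,1)$, and every $S_i(0)$ has the same spectrum as $S_\infty$;*
- *$R_\infty<1$, and $R\ne1$.*

*Proof.* Take a simple graph on $n$ vertices with adjacency matrix $D$ and clique number $\omega$, and an integer $m$ with $3\le m\le n$. Deciding whether $\omega<m$ is coNP-hard. The Motzkin–Straus theorem [14] states that the maximum of $x^TDx$ over probability vectors is $1-1/\omega$. Put
$$N=3n,\qquad p=n+2,\qquad Q=q^{-(N-1)},\qquad \alpha=1-\frac1{m-1/2},\qquad \beta=\frac{Q-1/4}{\alpha}.$$
Then $Q>3$, $\alpha\ge\frac35$ and $1-\frac1{m-1}<\alpha<1-\frac1m$. For $x,y\in\mathbb R^n$, define
$$T(x,y)=\tfrac12I_{n+1}+\begin{pmatrix}0&-x^T\\ \beta y&0\end{pmatrix},\qquad S(x,y)=\operatorname{diag}(T(x,y),1).$$
The eigenvalues of $T(x,y)$ are $\frac12$ and $\frac12\pm\sqrt{-\beta x^Ty}$. For $i\le n$, set
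$$S_i(0)=S(e_i,De_i),\qquad S_{n+i}(0)=S(-e_i,0),\qquad S_{2n+i}(0)=S(0,-De_i).$$
Each of these matrices has $x^Ty=0$, and their mean is $S(0,0)$. The spectral restrictions therefore hold.

Take $B=e_p$, $P=I$ and $c=k=1/N$. This is the design of [1]. Indeed, $\lambda_2=\lambda_N=N$, and its Riccati inequality becomes $\operatorname{diag}(\frac34I,1-\eta^2)\succ0$, which holds for $0\le\eta<1$. The data have polynomial size.

The input acts only on the last coordinate, which is decoupled from the others. Hence $R_\infty=\max\{\frac14,\phi\}$, which is less than one because $\phi\le\mathbb E\|\tilde W_F\|^2<1$. For the same reason,
$$\gamma_C(S(x,y))=\max\{\rho(T(x,y))^2,\,1\}.$$
Finally, $\nu=N-1$.

*Suppose that $\omega<m$.* All $W_F$ are nonnegative. So each reachable cluster average equals $S(x,y)$ with $x=\pi^1-\pi^2$ and $y=D(\pi^1-\pi^3)$, where $(\pi^1,\pi^2,\pi^3)\in\mathbb R^{3n}$ is a probability vector. Let $a$ be the sum of the entries of $\pi^1$. Since $D$ has entries in $\{0,1\}$,
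$$-\tfrac14\le-a(1-a)\le x^Ty\le\Big(1-\frac1{m-1}\Big)a^2+\frac{(1-a)^2}4\le1-\frac1{m-1}.$$
If $x^Ty\ge0$, then
$$\rho(T)^2=\tfrac14+\beta x^Ty\le\tfrac14+\beta\Big(1-\frac1{m-1}\Big)<Q .$$
If $x^Ty<0$, then
$$\rho(T)^2\le\tfrac14(1+\sqrt\beta)^2\le\tfrac12(1+\beta)\le\tfrac12+\tfrac56Q<Q .$$
Thus $R_{\rm cut}<1$, and $R<1$ by Theorem 2(b).

*Suppose that $J\subseteq\{1,\dots,n\}$ is a clique of size $m$.* Fix $i\in J$, and let exactly the links among the agents of $J$ work for $t_0$ steps. During this time $S_i(t)=S(x(t),Dx(t))$ for probability vectors $x(t)$. Since $x(t)^TDx(t)\ge0$, every block $T_i(t)=T(x(t),Dx(t))$ is invertible.

As $t_0$ grows, $x(t_0)$ tends to the uniform vector on $J$, for which $x^TDx=1-\frac1m>\alpha$. Fix $t_0$ with $\rho(T_i(t_0))^2>Q$.

Start all other agents at zero. Their first $n+1$ coordinates then remain zero. By invertibility, those of agent $i$ can be given any value at time $t_0$. With probability $Q^{-t}$, agent $i$ is then isolated for $t$ further steps, and these coordinates are multiplied by $T_i(t_0)^t$. Hence $R\ge\rho(T_i(t_0))^2/Q>1$. ∎

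## V. Numerical Example

The following example shows the effect of partial averages on the network of [1]. Its values are computed from the formulas above. No simulation is used.

**Example 1.** Let
$$L=\begin{pmatrix}7&-1&-2&-4\\-1&3&-2&0\\-2&-2&7&-3\\-4&0&-3&7\end{pmatrix}.$$
The graph has five edges and $\nu=2$, and agent 2 has two neighbors. The nonzero eigenvalues are approximately $3.5714$, $9.0784$ and $11.3503$. Take $B=(0,1)^T$ and, for $a>0$,
$$S_1(0),\,S_3(0)=\begin{pmatrix}1/2&\pm a\\0&3/2\end{pmatrix},\qquad S_2(0),\,S_4(0)=\begin{pmatrix}1/2&0\\\pm a&3/2\end{pmatrix},$$
with the plus sign for agents 1 and 2. All four matrices have the spectrum of $S_\infty=\operatorname{diag}(\frac12,\frac32)$. The design of [1] applies with $P=I$ and $c=k=2/(\lambda_2+\lambda_4)\approx0.1340$.

*The average term.* Here $R_\infty=\max\{\frac14,\frac94\phi\}$, and
$$\phi\le\mathbb E\|\tilde W_F\|^2\le f(c)^2+5q<0.272+5q .$$
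Hence $R_\infty<0.95$ for $q\le0.03$.

*The cut term.* Since $7c<1$, every reachable cluster average is a convex combination of the $S_i(0)$. Its off-diagonal entries $x,y$ satisfy $|x|+|y|\le a$, so $|xy|\le a^2/4$.

The law (3) is the same for every diagonal $P$, so (23) holds for every such $P$. A diagonal similarity makes both off-diagonal entries at most $a/2$ in modulus. Therefore
$$\sqrt{\gamma_C(\bar S_C)}\le\left\|\begin{pmatrix}1/2&a/2\\a/2&3/2\end{pmatrix}\right\|=1+\tfrac12\sqrt{1+a^2}.$$
If only the edge $\{1,2\}$ works, $S_2(t)$ tends to exactly this symmetric matrix. Taking $C=\{2\}$ gives
$$R_{\rm cut}=q^2\Big(1+\tfrac12\sqrt{1+a^2}\Big)^2 .$$

*Assumption 1.* The numbers $\lambda_j/2$, $j\ge2$, are the roots of $z^3-12z^2+44z-46$, which is irreducible by Eisenstein's criterion. Suppose that $1/c=12-\lambda_3/2$ were an eigenvalue of an integer matrix $L_F$. Then all three numbers $12-\lambda_j/2$ would be eigenvalues of $L_F$. Their sum is $24=\operatorname{tr}L$, which forces $F=\mathcal E$. But $1/c\approx7.46$ is not an eigenvalue of $L$.

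Each determinant in Assumption 1 is thus a polynomial in $a$ with the nonzero value $(3/4)^4\det(I-cL_F)$ at $a=0$. So the assumption holds for all but countably many $a$.

For $0<q\le0.03$, put $a^*=\sqrt{4(1/q-1)^2-1}$. For instance, $a^*\approx97.99$ when $q=0.02$. Theorem 2 gives the following conclusions.

- For every $a$, the agents synchronize almost surely.
- For $a<a^*$, they achieve exponential mean-square synchronization.
- For all but countably many $a>a^*$, the mean-square disagreement is unbounded for some initial state.

The spectra of the $S_i(0)$ and of $S_\infty$ do not depend on $a$, so they cannot reveal this threshold.

## VI. Conclusion and Future Work

The principle of [1], that the average dynamics decide synchronization, survives rare link failures almost surely but not in mean square. For nondegenerate data, the mean-square rate is given by (1) and involves the reachable partial averages. This limits the heterogeneity tolerated by noninvasive protocols to order $q^{-\nu/2}$, and it makes the exact synchronization test coNP-hard.

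Three questions remain open. The constant in Theorem 3 is determined only up to the factor $\sqrt N$ when some averaging weights are negative. The proof of Lemma 3 uses symmetric links, so one-way packet losses need a different argument. Finally, Theorem 4 lets the state dimension grow, and it does not settle the complexity for fixed $p$.
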